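# THE COST OF LEARNING WITH A CONCURRENT VERIFIER: ACCURACY, TRAINING CALLS, AND INFERENCE CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *concurrent verifier* (CV) makes a model obey a requirement by returning the best-scoring output that the requirement allows. When the requirement couples $n$ input-output pairs, each call to the CV solves a combinatorial optimization problem. Earlier analyses bound the number of examples needed to learn with a CV, but not the number of these calls. We determine the latter, up to logarithmic factors in the exponent. For a fixed number of labels and inverse-polynomial margins, $2^{\tilde\Theta(\sqrt n)}$ calls are necessary and sufficient to match the margin error of the best verified hypothesis. If the CV is called only once per prediction, as in the existing framework, the number rises to $2^{\tilde\Theta(n)}$. Both results are points on one trade-off: an approximation factor $\alpha$, with $Q$ calls in total and $q$ of them at inference time, becomes attainable at $\alpha\log(2Q)\log(2q)=\tilde\Theta(n)$. The upper bound holds for every requirement, distribution, and finite hypothesis class. The lower bound is unconditional and holds for linear models.

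## 1 INTRODUCTION

The predictions of a deployed model often have to be consistent with each other. Every job must receive a worker, a schedule must respect capacities, and the tags of a sentence must form a legal structure. A common design leaves such rules to a separate module. The model scores the candidate labels, and the module finds the best combination that obeys the rules.

Nishino et al. (2022) formalized this module as a *concurrent verifier* (CV). They showed that attaching a CV after training can be suboptimal when no hypothesis fits the data. They also showed that training with the CV preserves standard generalization bounds. Anonymous (n.d.) extended these bounds to requirements over $n$ input-output pairs. That paper also asked whether a CV keeps learning efficient, and proved that several training objectives stay convex under requirements on a single pair.

The efficiency question remains open for requirements over many pairs. With one pair and $K$ labels, the learner can test every label. With $n$ pairs there are $K^n$ candidates, and the learner sees the requirement only through the answers of the CV. Direct minimization of the training error costs $\min(K^n,|\mathcal H|)$ calls per example, where $\mathcal H$ is the hypothesis class. A gradient step on a convex surrogate costs one call, but the minimizer of the surrogate can be much worse than the best verified hypothesis.

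This paper determines how many calls it takes to approach that hypothesis. We summarize the results for constant $K$, constant accuracy, margin $n^{-2}$, and $|\mathcal H|\le 2^n$.

**Subexponentially many calls suffice:** For every requirement, $\exp(O(\sqrt{n\log n}))$ calls suffice to match the best verified hypothesis. The learner uses the usual $O(\log|\mathcal H|/\epsilon^2)$ examples (§5).

**Polynomially many calls do not:** Every learner making polynomially many calls can be forced to err with probability $0.9$, although some linear hypothesis errs with probability $O(\log^3 n/n)$. This includes gradient methods for the convex SVM and logistic objectives (§6).

**A tight trade-off:** The approximation factor $\alpha$, the total number of calls $Q$, and the number of calls per prediction $q$ obey $\alpha\log(2Q)\log(2q)=\tilde\Theta(n)$. Extra calls at inference time thus reduce the *exponent* of the training cost (§7).

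**The benchmark matters:** If the benchmark is the fraction of wrong labels instead of the margin error, then $2^{\Omega(n)}$ calls are necessary, however they are divided (§8).

### 1.1 USE CASES

**Solvers as verifiers:** Assignment and structured prediction constraints are often enforced by an integer programming solver (Roth & Yih, 2005). Our results count the runs of this solver.

**Rules held by another party:** A model developer may be able to submit scores to a scheduling service without seeing its rules. Calls are then the only access to the requirement.

**Several proposals at inference time:** A system can obtain several verified outputs and rerank them. Our trade-off quantifies how much training effort this can save.

## 2 RELATED WORK

The closest works are the two papers on CVs discussed above. Wang et al. (2023) compare constraints used for regularization with constraints used for inference. These papers do not determine the number of constrained maximizations that learning needs.

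The structured perceptron (Collins, 2002) and structured SVMs (Tsochantaridis et al., 2005) use the same maximization oracle as we do. Conditional random fields (Lafferty et al., 2001) can be trained with a sampling oracle. The guarantees for these methods assume separability or refer to a surrogate loss. Osokin et al. (2017) exhibit exponentially bad constants in passing from a consistent convex surrogate to the 0-1 loss. Gollapudi et al. (2021) use cutting planes to learn a linear objective from optimal choices. We allow arbitrary data, and our lower bound covers all algorithms.

Oracle complexity has also been studied for optimization over hypotheses (Hazan & Koren, 2016) and for attack oracles (Montasser et al., 2021). Recent work considers search with costly verification (Dughmi et al., 2026) and learning the verifier itself (Balcan et al., 2026). To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for our problem.

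Our proofs use several established ideas. Predicting with a central point of the surviving hypotheses is classical (Maass & Turán, 1994). The extremal decomposition in Lemma 5.2 is modeled on density-restoring partitions (Göös et al., 2017) and spread families (Alweiss et al., 2021). The lower bound hides a set from an oracle, as Goemans et al. (2009) do. Its square root has the same source as that of set disjointness under product distributions (Babai et al., 1986).

## 3 PRELIMINARIES

The input domain is $\mathcal X$ and the label set is $\mathcal Y=[K]$. An *example* is a pair $(\mathbf x,\mathbf y)\in\mathcal X^n\times\mathcal Y^n$ drawn from an unknown distribution $\mathcal D$. This covers both structured prediction and tuples of $n$ i.i.d. pairs. We write $t_+=\max(t,0)$. The notation $\tilde\Theta$ hides powers of $\log n$.

**Score tables:** A *table* is an array $s\in\mathbb R^{n\times K}$. It gives a label tuple the score
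$$s(\mathbf y):=\frac1n\sum_{i=1}^n s_{i,y_i}.$$
A hypothesis is a scoring function $h:\mathcal X\times\mathcal Y\to[0,1]$. On input $\mathbf x$, it defines the table $h_{\mathbf x}$ with entries $h(x_i,y)$.

**Helly's theorem:** If every $d+1$ or fewer members of a finite family of convex subsets of $\mathbb R^d$ have a common point, then the whole family has one.

**Exponential weights:** Let $w_1$ be uniform on a finite set $\mathcal H$, and let $w_{t+1}(h)\propto w_t(h)\exp(-\ell_t(h)\sqrt{8\ln|\mathcal H|/m})$. For any losses $\ell_1,\dots,\ell_m:\mathcal H\to[0,1]$,
$$\sum_{t=1}^m\mathbb E_{h\sim w_t}[\ell_t(h)]\le\min_{h\in\mathcal H}\sum_{t=1}^m\ell_t(h)+\sqrt{\tfrac m2\ln|\mathcal H|}\tag{1}$$
(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

## 4 CONCURRENT VERIFIER

A *requirement* is a function $c:\mathcal X^n\times\mathcal Y^n\to\{0,1\}$. A tuple $\mathbf y$ is *feasible* for $\mathbf x$ if $c(\mathbf x,\mathbf y)=1$. We assume that every input has a feasible tuple. Following the maximum-score rule of Anonymous (n.d., §8), a *call* to the CV returns
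$$\mathrm{CV}(\mathbf x,s):=\operatorname*{argmax}_{\mathbf y:\,c(\mathbf x,\mathbf y)=1}s(\mathbf y),$$
with ties broken lexicographically. The verified version of $h$ is $h^n_c(\mathbf x):=\mathrm{CV}(\mathbf x,h_{\mathbf x})$. One call also suffices to evaluate $c(\mathbf x,\mathbf y)$, since the indicator table of $\mathbf y$ returns $\mathbf y$ exactly when it is feasible.

Theorem 8.2 of Anonymous (n.d.) bounds the error of $h^n_c$ by its margin loss plus a complexity term that is independent of $c$. We take the 0-1 form of that margin loss as the benchmark.

**Definition 4.1.** (Margin error) Let $\rho>0$. Set $\ell_\rho(h;\mathbf x,\mathbf y)=0$ if $\mathbf y$ is feasible and $h_{\mathbf x}(\mathbf y)-h_{\mathbf x}(\mathbf y')\ge\rho$ for every other feasible $\mathbf y'$. Otherwise set it to $1$. Define
$$\mathrm{OPT}_\rho:=\inf_{h\in\mathcal H}\mathbb E_{(\mathbf x,\mathbf y)\sim\mathcal D}[\ell_\rho(h;\mathbf x,\mathbf y)].$$

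The margin can be very small. If all scores are multiples of $2^{-b}$ and $\rho=2^{-b}/n$, then $\mathrm{OPT}_\rho$ is simply the error of the best verified hypothesis, with ties counted as errors.

**Definition 4.2.** ($(Q,q)$-learner) Let $1\le q\le Q$. A *$(Q,q)$-learner* $A$ is a randomized algorithm that knows $\mathcal H$ but neither $c$ nor $\mathcal D$. It receives a fixed finite number of i.i.d. examples and makes adaptive calls. It then receives the input $\mathbf x$ of a fresh example $(\mathbf x,\mathbf y)$, makes at most $q$ further calls, and outputs $\hat{\mathbf y}$. The total number of calls is at most $Q$. Its error is $\mathrm{err}(A):=\mathbb P[\hat{\mathbf y}\ne\mathbf y]$, over all sources of randomness.

The *learning time verification* (LTV) setting of Nishino et al. (2022) trains one scoring model and deploys it with the CV, so it has $q=1$. Definition 4.2 counts calls and places no limit on other computation.

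## 5 LEARNING WITH SUBEXPONENTIALLY MANY CALLS

Our upper bound has two free parameters. The first, $\alpha$, is the approximation factor. The second, $r$, moves calls from training to inference.

**Theorem 5.1.** *Let $2\le|\mathcal H|<\infty$, $\rho,\epsilon\in(0,1]$, and $\alpha,r\ge1$. Put $\Lambda:=nK\ln(1+1/\rho)$ and*
$$m:=\left\lceil\frac{2\alpha^2\ln|\mathcal H|}{\epsilon^2}\right\rceil,\qquad q:=\left\lceil\Big(\frac4\epsilon\Big)^{r+1}\right\rceil,\qquad N:=\left\lceil q\,(nK+1)\Big(\frac{8\alpha}{\epsilon}\Big)^2e^{\Lambda/(\alpha r)}\right\rceil.$$
*There is a learner $A$ that uses $m$ examples, at most $N+1$ calls per example, and $q$ calls per prediction. For every $c$ and $\mathcal D$, its output is always feasible and*
$$\mathrm{err}(A)\le\alpha\,\mathrm{OPT}_\rho+\epsilon.\tag{2}$$
*If $r=1$, the same holds with one call per prediction.*

The proof is in Appendix A. With $\alpha=1$ and $r=\max(1,\sqrt{\Lambda/\ln(4/\epsilon)})$, the learner reaches $\mathrm{OPT}_\rho+\epsilon$ using
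$$\exp\Big(O\big(\sqrt{\Lambda\ln(4/\epsilon)}\big)\Big)\cdot\mathrm{poly}(n,K,1/\epsilon)\cdot\ln|\mathcal H|$$
calls. To handle an infinite class, apply the theorem with margin $\rho/2$ to a finite $\rho/4$-net in the supremum norm. This covers models that are Lipschitz in a bounded, finite-dimensional parameter.

The difficulty is that a call with the table of $h$ may return a tuple that refutes $h$ and no other hypothesis. We therefore call the CV on tables for which any wrong answer refutes many hypotheses.

Fix an input $\mathbf x$, a distribution $w$ on $\mathcal H$, and a threshold $\theta>0$. For $U\subseteq\mathcal H$, an ordered pair $(\mathbf y,\mathbf y')$ of distinct tuples is *$U$-settled* if
$$w\big(\{h\in U: h_{\mathbf x}(\mathbf y)-h_{\mathbf x}(\mathbf y')<\rho\}\big)\le\theta.$$
Let $\mathcal S$ be the set of tables with entries in $\rho\mathbb Z\cap[0,1]$, so $|\mathcal S|\le e^\Lambda$. Define
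$$\mathrm{core}(U):=\{s\in\mathcal S: s(\mathbf y)>s(\mathbf y')\text{ for every }U\text{-settled pair }(\mathbf y,\mathbf y')\}.$$

Suppose the true tuple is feasible. A call with a table in $\mathrm{core}(U)$ then either returns the true tuple or refutes weight more than $\theta$ within $U$. At inference time we do not know which set $U$ the true tuple would leave unrefuted. The next lemma serves all sets at once.

**Lemma 5.2.** *Let $\lambda\ge1$, $\delta\in(0,1)$, and $\theta=\delta^2e^{-\Lambda/\lambda}/(nK+1)$. For every $\mathbf x$ and $w$, there is a distribution $\nu$ on $\mathcal S$ such that*
$$\nu(\mathrm{core}(G))\ge(w(G)-2\delta)_+^\lambda\qquad\text{for every }G\subseteq\mathcal H.$$

The distribution $\nu$ does not depend on $c$, so constructing it takes no calls. The cost of training grows with $e^{\Lambda/\lambda}$, while the cost of hitting a core grows exponentially in $\lambda$. Balancing the two gives the square root.

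## 6 LIMITS OF LEARNING WITH FEW CALLS

For the lower bound we give the learner a second kind of call. A *sampling call* on $(\mathbf x,s)$ returns a random feasible tuple $\mathbf y$ with probability proportional to $e^{s(\mathbf y)}$. Both kinds count toward $Q$ and $q$. A class is *linear* if its members have the form $h(x,y)=\mathbf w_y^\top\phi(x)$ for a common feature map $\phi$ into $\mathbb R^n$.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. For $K=2$ and every $n\ge2$, there is a linear class $\mathcal H$ with $|\mathcal H|\le2^n$ such that, whenever*
$$\eta:=\frac{C\,\ln n\,\ln(2Q)\,\ln(2q)}{n}\le1,$$
*every $(Q,q)$-learner, even with sampling calls, has a requirement $c$ and a distribution $\mathcal D$ on which:*

1. *the true tuple is always feasible;*
2. *$\mathrm{OPT}_{1/n^2}\le\eta$;*
3. *with probability at least $0.9$, the learner's output is wrong in at least $n/5$ positions.*

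The proof is in Appendix B. We divide the positions into $g=\Theta(n/\log n)$ blocks. The good hypothesis is indexed by a hidden set of about $\log Q$ blocks, and each true tuple marks about $\log q$ random blocks. The hypothesis is correct when the two sets are disjoint, which explains the value of $\eta$. A large family of feasible decoys hides the first set during training and the true tuple during inference.

Theorem 6.1 limits what convexity can deliver. For a linear class, the structured hinge loss and the logistic loss restricted to feasible tuples are convex. A subgradient of the first takes one call, and a stochastic gradient of the second takes one sampling call. After polynomially many steps, either method can still fail on an instance with $\mathrm{OPT}_{1/n^2}=O(\log^2n/n)$. Changing the loss or enlarging the model does not remove this obstacle.

The obstacle also appears in the i.i.d. setting of Anonymous (n.d., §8).

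**Theorem 6.2.** *Suppose the learner makes its inference-time calls only on the test input $\mathbf x$. Then Theorem 6.1 holds with $\ln^2 n$ in place of $\ln n$, and with a distribution under which the $n$ pairs $(x_i,y_i)$ are i.i.d.*

The proof is in Appendix C.

## 7 THE TRADE-OFF BETWEEN TRAINING AND INFERENCE

Fix $K\ge2$ and $\epsilon\in(0,1/2]$, and let $\rho=n^{-2}$. Call $(\alpha,Q,q)$ *attainable* if every class with $|\mathcal H|\le2^n$ has a $(Q,q)$-learner that satisfies (2) for all $c$ and $\mathcal D$.

**Theorem 7.1.** *There is a constant $C'=C'(K,\epsilon)$ such that the following hold for all $n\ge2$ and $\alpha\ge1$.*

1. *If $(\alpha,Q,q)$ is attainable, then $\alpha\ln(2Q)\ln(2q)\ge n/(C'\ln n)$.*
2. *If $Q\ge q^2n^{C'}$ and $\alpha\ln(2Q)\ln(2q)\ge C'n\ln n$, then $(\alpha,Q,q)$ is attainable.*

*In particular, the least total number of calls that attains $\alpha=1$ lies between $\exp(\Omega(\sqrt{n/\log n}))$ and $\exp(O(\sqrt{n\log n}))$.*

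The proof is in Appendix D. Table 1 shows the three extreme cases.

| Approximation factor | Total calls | Calls per prediction |
|---|---|---|
| $\tilde\Theta(n)$ | $\mathrm{poly}(n)$ | from $1$ to $\mathrm{poly}(n)$ |
| $1$ | $2^{\tilde\Theta(n)}$ | from $1$ to $\mathrm{poly}(n)$ |
| $1$ | $2^{\tilde\Theta(\sqrt n)}$ | $2^{\tilde\Theta(\sqrt n)}$ |

Table 1: Extreme points of the trade-off.

The second row contains LTV. In the worst case, training one model to match the best verified hypothesis needs nearly the same exponent as enumerating all label tuples. A predictor that consults the CV repeatedly reduces this exponent to its square root.

## 8 COMPETING IN THE HAMMING LOSS

The *Hamming loss* is the expected fraction of wrong labels. It is at most $\mathrm{err}(A)$, so Theorem 5.1 bounds it in terms of $\mathrm{OPT}_\rho$. One could also ask to match the smallest Hamming loss of a verified hypothesis. No subexponential bound is possible for that task.

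**Theorem 8.1.** *For $K=2$ and every even $n$, there is a linear class of size $2^{n/2}$ with the following property. For every $(Q,q)$-learner with $Q\le(4/3)^{n/2}/(400n^2)$, there are $c$ and $\mathcal D$ on which its Hamming loss exceeds that of the best $h^n_c$ by at least $0.1$.*

The proof is in Appendix E. Its instance, unlike that of Theorem 6.1, allows the true tuple to be infeasible. Under the margin error, one feasible tuple certifies a loss for every hypothesis that prefers it to the truth. The Hamming loss offers no such certificate.

## 9 CONCLUSION

We determined the number of verifier calls needed for agnostic learning under a requirement over $n$ samples, up to logarithmic factors in the exponent. Polynomially many calls give an approximation factor of $\tilde\Theta(n)$, and factor one costs $2^{\tilde\Theta(\sqrt n)}$ calls.

Our upper bound does not bound running time, and our lower bound concerns learners that access the requirement only through calls. We leave open the optimal dependence on $K$, and whether the factor $\ln(1+1/\rho)$ in the exponent can be removed.

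## REPRODUCIBILITY STATEMENT

Appendices A to E prove every theorem and lemma introduced in this paper.

## A PROOF OF THEOREM 5.1

*Proof of Lemma 5.2.* Put $\kappa:=(nK+1)\theta=\delta^2e^{-\Lambda/\lambda}$. We need two properties of cores.

(i) *If $U'\subseteq U$, then $\mathrm{core}(U')\subseteq\mathrm{core}(U)$.* This holds because every $U$-settled pair is $U'$-settled.

(ii) *If $w(U)>\kappa$, then $\mathrm{core}(U)\ne\emptyset$.* For each $U$-settled pair, consider the convex set
$$\{s\in[0,1]^{n\times K}:s(\mathbf y)-s(\mathbf y')\ge\rho\}.$$
Each such set misses the tables of at most weight $\theta$ of $U$. Hence any $nK+1$ or fewer of them contain a common table $h_{\mathbf x}$ with $h\in U$. By Helly's theorem, all of them have a common point. Round its entries down to multiples of $\rho$. Every score decreases by an amount in $[0,\rho)$, so the rounded table lies in $\mathrm{core}(U)$.

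We now decompose $\mathcal H$. Set $R_1=\mathcal H$. While $w(R_j)>\delta$, choose $U_j$ to minimize
$$\frac{|\mathrm{core}(U)|}{w(U)^\lambda}\qquad\text{over all }U\subseteq R_j\text{ with }w(U)>\kappa,\tag{3}$$
and set $R_{j+1}=R_j\setminus U_j$. The set $R_j$ is itself a candidate in (3). Comparing $U_j$ with it and using (ii) gives $w(U_j)^{-\lambda}\le e^\Lambda\delta^{-\lambda}$. Therefore $w(U_j)\ge\kappa/\delta$.

Define $\nu$ by choosing $j$ with probability $w(U_j)$ and then a uniform element of $\mathrm{core}(U_j)$. Assign the remaining probability, which is at most $\delta$, to the zero table.

Fix $G$, and let $a_j:=w(G\cap U_j)/w(U_j)$. If $a_j>\delta$, then $w(G\cap U_j)>\kappa$, so $G\cap U_j$ was a candidate in (3). By minimality,
$$|\mathrm{core}(G\cap U_j)|\ge a_j^\lambda\,|\mathrm{core}(U_j)|.$$
By (i), the core on the left is contained in both $\mathrm{core}(G)$ and $\mathrm{core}(U_j)$. Jensen's inequality now gives
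$$\nu(\mathrm{core}(G))\ge\sum_jw(U_j)(a_j-\delta)_+^\lambda\ge\Big(\sum_jw(U_j)(a_j-\delta)_+\Big)^\lambda\ge(w(G)-2\delta)_+^\lambda.\qquad\square$$

*Proof of Theorem 5.1.* Let $\lambda:=\alpha r$ and $\delta:=\epsilon/(8\alpha)$, and take $\theta$ as in Lemma 5.2. Then $N=\lceil q/\theta\rceil\ge q$. Write $\nu_{w,\mathbf x}$ for the distribution given by the lemma. The learner uses two procedures.

**Predict$(w,\mathbf x)$.** Call the CV on $q$ independent tables from $\nu_{w,\mathbf x}$. Draw $h\sim w$ independently, and output an answer that maximizes $h_{\mathbf x}$.

**Refute$(w,\mathbf x,\mathbf y)$.** Use one call to test whether $\mathbf y$ is feasible. If it is not, return $G=\emptyset$. Otherwise, call the CV on $N$ independent tables from $\nu_{w,\mathbf x}$. Return the set $G$ of all $h$ such that $h_{\mathbf x}(\mathbf y)-h_{\mathbf x}(\mathbf y')\ge\rho$ for every answer $\mathbf y'\ne\mathbf y$.

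All answers are feasible. Hence Predict always outputs a feasible tuple, and
$$\mathbf 1_{h\notin G}\le\ell_\rho(h;\mathbf x,\mathbf y)\qquad\text{for every }h.\tag{4}$$

Fix $w,\mathbf x,\mathbf y$, and let $z:=\mathbb E[w(G)]$. We claim that
$$\mathbb P[\mathrm{Predict}(w,\mathbf x)\ne\mathbf y]\le\alpha(1-z)+\epsilon/2.\tag{5}$$
If $\mathbf y$ is infeasible, then $z=0$ and (5) is trivial. So assume that $\mathbf y$ is feasible, and let $p$ be the probability that a table from $\nu_{w,\mathbf x}$ returns $\mathbf y$.

Let $G_k\supseteq G$ be the set of hypotheses that survive the first $k$ of the $N$ answers. Call step $k+1$ *productive* if its table $s$ lies in $\mathrm{core}(G_k)$ and its answer $\mathbf y'$ differs from $\mathbf y$. In that case $s(\mathbf y)\le s(\mathbf y')$, so $(\mathbf y,\mathbf y')$ is not $G_k$-settled. This means $w(G_k)-w(G_{k+1})>\theta$. There are therefore at most $1/\theta$ productive steps.

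Given the past, step $k+1$ is productive with probability at least $(w(G_k)-2\delta)_+^\lambda-p$, by Lemma 5.2. Sum over $k$, use $w(G_k)\ge w(G)$, and apply Jensen's inequality to obtain
$$p\ge(z-2\delta)_+^\lambda-\frac1{\theta N}\ge(z-2\delta)_+^\lambda-(\epsilon/4)^{r+1}.\tag{6}$$

The answers in Predict have the same law as the first $q$ of the $N$ answers in Refute. The prediction is correct if they include $\mathbf y$ and the drawn hypothesis lies in $G_q$. Thus
$$\mathbb P[\mathrm{Predict}(w,\mathbf x)\ne\mathbf y]\le(1-p)^q+1-z.\tag{7}$$
If $\alpha(1-z)\ge1-\epsilon/2$, then (5) is trivial. Otherwise, Bernoulli's inequality gives
$$z-2\delta>1-\frac{1-\epsilon/4}{\alpha}\ge(\epsilon/4)^{1/\alpha}.$$
By (6), $p\ge\frac12(\epsilon/4)^r$. Hence $(1-p)^q\le e^{-2/\epsilon}\le\epsilon/2$, and (7) implies (5).

If $r=1$, we can instead let Predict make one call and output its answer. Then $\lambda=\alpha$, and (6) with Bernoulli's inequality gives
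$$1-p\le\alpha(1-z+2\delta)+(\epsilon/4)^2\le\alpha(1-z)+\epsilon/2.$$
So (5) holds for this version as well.

The learner runs exponential weights on the $m$ examples. In round $t$, it computes $G^{(t)}=\mathrm{Refute}(w_t,\mathbf x_t,\mathbf y_t)$ and uses the loss $\mathbf 1_{h\notin G^{(t)}}$. It then chooses $T\in[m]$ uniformly and predicts with $\mathrm{Predict}(w_T,\cdot)$. Since $w_t$ is independent of the $t$-th example, (5), (1), and (4) give
$$\mathrm{err}(A)\le\frac\alpha m\sum_{t=1}^m\mathbb E\big[1-w_t(G^{(t)})\big]+\frac\epsilon2\le\alpha\,\mathrm{OPT}_\rho+\alpha\sqrt{\frac{\ln|\mathcal H|}{2m}}+\frac\epsilon2\le\alpha\,\mathrm{OPT}_\rho+\epsilon.\qquad\square$$

## B PROOF OF THEOREM 6.1

We use the labels $\{0,1\}$. By taking $C$ large, we may assume that $n$ exceeds any fixed constant. Let $m$ be the learner's sample size, and set
$$g:=32\left\lfloor\frac{n}{64(2\lceil\log_2n\rceil+1)}\right\rfloor,\quad b:=\lceil\log_2g\rceil,\quad a:=\lceil32\ln(400Q)\rceil,\quad\beta:=\frac{4\ln(800q)}{g}.$$
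For large $C$ we have $2a\beta\le\eta\le1$, and in particular $\beta\le1/8$.

**Blocks.** Form $g$ disjoint blocks of $2b+1$ positions. The remaining $n_0\ge n/2$ positions are *padding*. Block $j$ consists of $b$ *pairs*, with labels $(y_{j\ell},y'_{j\ell})$ for $0\le\ell<b$, and one *switch*, with label $y_j^*$. Its *weight* is the integer
$$V_j(\mathbf y):=\sum_{\ell=0}^{b-1}2^\ell(y_{j\ell}+y'_{j\ell}-1)-2^by_j^*.$$
Block $j$ is *active* if $V_j(\mathbf y)\le-1$. A tuple is a *decoy* if all its weights are nonpositive and at least $g/32$ of its blocks are active. The padding of a decoy is unrestricted.

**True tuples.** Let $\mu$ be the following distribution on $\{0,1\}^n$. Each pair is $(0,1)$ or $(1,0)$ with equal probability, each switch is $1$ with probability $\beta$, and the padding is uniform. All these choices are independent. Under $\mu$ we have $V_j(\mathbf y)=-2^by^*_j$.

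**Lemma B.1.** *Fix any table $s$. With probability at least $1-e^{-\beta g/4}$ over $\mathbf y\sim\mu$, some decoy with the same padding as $\mathbf y$ has score at least $s(\mathbf y)$.*

*Proof.* Write $n\,s(\mathbf y)=\text{const}+\sum_i\sigma_iy_i$. The *value* of a block is its contribution to this sum. Index the coefficients in the same way as the labels, and put
$$B_j:=\tfrac12\sum_\ell(\sigma_{j\ell}+\sigma'_{j\ell}),\qquad\Delta_j:=\tfrac12\sum_\ell|\sigma_{j\ell}-\sigma'_{j\ell}|,$$
$$I_j:=B_j+\Delta_j+(\sigma_j^*)_+,\qquad\gamma_j:=\Delta_j+2^{-b}(-\sigma_j^*)_+.$$

*Block $j$ has a labeling of nonpositive weight and value $I_j$.* In each pair, place a single $1$ at a position with the larger coefficient. Set the switch to $1$ exactly when $\sigma_j^*\ge0$.

*Block $j$ has an active labeling of value at least $I_j-\gamma_j$.* If $\sigma^*_j\ge0$, the labeling just given is active. Otherwise, draw $R$ uniformly from $\{0,\dots,2^b-1\}$. Let $y_{j\ell}$ be bit $\ell$ of $(R-1)\bmod2^b$, let $y'_{j\ell}$ be the complement of bit $\ell$ of $R$, and let $y^*_j=\mathbf 1_{R=0}$. The weight is always
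$$\big((R-1)\bmod2^b\big)-R-2^b\mathbf 1_{R=0}=-1.$$
Every label in a pair has mean $1/2$, so the expected value is $B_j+2^{-b}\sigma_j^*=I_j-\gamma_j$. Some choice of $R$ attains at least this value.

Let $\tau$ be the $(g/2)$-th smallest of the numbers $\gamma_j$. Use active labelings on the $g/32$ blocks with the smallest $\gamma_j$, and the labelings of value $I_j$ elsewhere. This gives a decoy whose blocks have total value at least $\sum_jI_j-\tau g/32$.

For $\mathbf y\sim\mu$, let $D_j$ be $I_j$ minus the value of block $j$. It suffices to show that $\sum_jD_j\ge\tau g/32$ with the stated probability. The $D_j$ are independent and nonnegative. By symmetry of the pairs, $D_j\ge\Delta_j$ with probability at least $1/2$. Moreover, $D_j\ge(-\sigma^*_j)_+$ whenever $y_j^*=1$. At least $g/2$ blocks have $\gamma_j\ge\tau$, so one of the following cases holds.

- *There are $g/4$ blocks with $\Delta_j\ge\tau/2$.* By Hoeffding's inequality, at least $g/16$ of them have $D_j\ge\tau/2$, except with probability $e^{-g/32}\le e^{-\beta g/4}$.
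- *There are $g/4$ blocks with $(-\sigma^*_j)_+\ge2^{b-1}\tau\ge\tau g/2$.* One of them has its switch set to $1$, except with probability $(1-\beta)^{g/4}\le e^{-\beta g/4}$.

In both cases $\sum_jD_j\ge\tau g/32$. $\square$

*Proof of Theorem 6.1.* **The class.** Let $\mathcal X=[n]\times\mathbb N$. The input $(i,\xi)$ has position $i$ and identifier $\xi$. For $u\subseteq[g]$, define $h_u$ on each block $j\in u$ as follows. Both positions of pair $\ell$ give label $y$ the score $2^{\ell-b}y$, and the switch gives it the score $1-y$. All other scores are zero.

The class $\mathcal H=\{h_u\}$ is linear, with $\phi(i,\xi)$ the $i$-th unit vector. On the input $\mathbf x^\xi:=((1,\xi),\dots,(n,\xi))$, the hypothesis $h_u$ gives $\mathbf y$ the score
$$\text{const}+\frac1{n2^b}\sum_{j\in u}V_j(\mathbf y).\tag{8}$$

**A random instance.** Let $u$ be the set of outcomes of $a$ independent uniform draws from $[g]$. Let $M:=400(m+Q)$, and draw $f(1),\dots,f(M)$ from $\mu$, independently of each other and of $u$. Let $\mathcal D$ be uniform on the examples $(\mathbf x^\xi,f(\xi))$ with $\xi\in[M]$.

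For $\xi\in[M]$, the feasible tuples at $\mathbf x^\xi$ are $f(\xi)$ and the decoys that have an active block in $u$. On all other inputs, every tuple is feasible. Property 1 holds by construction.

Suppose $f(\xi)$ has no switch set to $1$ in $u$. Then the sum in (8) is $0$ for $f(\xi)$ and at most $-1$ for every other feasible tuple. Since $2^b\le n$, the margin is at least $n^{-2}$. Therefore
$$\mathbb E_{u,f}[\mathrm{OPT}_{1/n^2}]\le a\beta.\tag{9}$$

We analyze the learner by changing the requirement twice. For nested feasible sets $F'\subseteq F$ and either kind of call, the total variation distance between the two answers equals the probability that the answer for $F$ lies outside $F'$. Two runs can be coupled until their answers first differ. The probability that they ever differ is at most the expected sum of these distances along either run.

**First change.** Make all decoys feasible. The resulting run is independent of $u$. For any fixed decoy, the probability that $u$ misses all its active blocks is at most $(31/32)^a\le1/(400Q)$. Hence the original and new runs differ with probability at most $1/400$.

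**Second change.** The test identifier $\xi$ appears in a training example or training call with probability at most $(m+Q)/M=1/400$. Condition on $\xi$, on a training history in which it does not appear, and on $f$ at all other identifiers. The true tuple $\mathbf y=f(\xi)$ still has law $\mu$.

Now let the feasible set at $\mathbf x^\xi$ consist of the decoys alone. The resulting run is independent of $\mathbf y$. Consider one of its calls at $\mathbf x^\xi$, with table $s$. We bound the effect of adding $\mathbf y$ to the feasible set.

- *Maximization call.* The lexicographic order is induced by a table. After a small perturbation, we may therefore assume that $s$ has no ties. By Lemma B.1, adding $\mathbf y$ changes the answer with probability at most $e^{-\beta g/4}$.
- *Sampling call.* If $\mathbf y$ is a decoy, nothing changes. Otherwise, on the event of Lemma B.1, the probability of returning $\mathbf y$ is at most the probability that a sample from the decoys has the same padding as $\mathbf y$. Since that padding is uniform, the latter probability has mean $2^{-n_0}\le e^{-\beta g/4}$.

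The second change thus affects the run with probability at most $2qe^{-\beta g/4}=1/400$.

**Conclusion.** In the last run, the output is independent of $\mathbf y$. Its number of mistakes on the padding is $\mathrm{Binomial}(n_0,1/2)$, which is below $n/5$ with probability $e^{-\Omega(n)}$. In the original run, the probability of fewer than $n/5$ mistakes is therefore at most $3/400+e^{-\Omega(n)}\le0.01$, averaged over $(u,f)$.

By Markov's inequality, property 3 fails with probability at most $0.1$ over $(u,f)$. By (9) and $2a\beta\le\eta$, property 2 fails with probability at most $1/2$. Some instance satisfies all three properties. $\square$

## C PROOF OF THEOREM 6.2

*Proof.* We let the requirement find the blocks of Appendix B inside an i.i.d. tuple. Let $g$ be the largest multiple of $32$ below $n/(C_1\ln^2n)$, where $C_1$ is a large constant. Define $b,a,\beta,u$ as before. For large $C$, we have $2(a\beta+1/n)\le\eta\le1$.

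An input consists of a *type* and an identifier. Each block has $b$ pair types and one switch type, and there is one padding type. The padding type has probability $1/2$, and the other types are equally likely. The identifier is independent and uniform on $[M]$, where $M:=400n^4(m+Q)$.

Draw a label $f(x)$ independently for each input $x$. It is Bernoulli$(\beta)$ for switch types and uniform otherwise. An example consists of $n$ independent pairs $(x,f(x))$. The hypotheses $h_u$ assign scores to types as they did to positions in Appendix B.

Given a tuple of inputs, select positions as follows.

- For each switch type, select its first occurrence.
- For each pair type, group its occurrences into consecutive disjoint pairs, and select the first pair whose $f$-labels differ. This is the device of von Neumann (1951).
- Treat the positions of the padding type as padding, and call all remaining positions *spare*.

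The tuple is *regular* if its inputs are distinct and have identifiers in $[M]$, all selections succeed, and at least $0.45n$ positions are padding. Every type has expected count $\Omega(C_1\ln n)$. For large $C_1$, Chernoff and union bounds show that a random tuple is regular with probability at least $1-1/n$, averaged over $f$.

On a regular tuple, define decoys as before, and also require them to agree with $f$ on the spare positions. The feasible tuples are the true tuple and the decoys with an active block in $u$. On an irregular tuple, everything is feasible.

Condition on a regular tuple, its selected positions, and its spare labels. The other labels then have law $\mu$, because the selection of a pair does not depend on its orientation. Spare positions add the same score to all feasible tuples. Hence Lemma B.1 applies, and $\mathbb E[\mathrm{OPT}_{1/n^2}]\le a\beta+1/n$.

The first change in Appendix B applies as written. For the second, a training call depends on $f$ only at the inputs in that call. The test tuple shares an input with the training history with probability at most $n^2(m+Q)/M\le1/400$.

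If the test tuple shares no input and is regular, condition also on its selected positions and spare labels. All inference-time calls are on this tuple, so the run with decoys alone is again independent of the remaining labels. The probability of fewer than $n/5$ mistakes is at most $3/400+1/n+e^{-\Omega(n)}\le0.01$. Markov's inequality finishes the proof as before. $\square$

## D PROOF OF THEOREM 7.1

*Proof.* For part 1, use Theorem 6.1. When $K>2$, let the requirement reject all other labels. If $\eta>1$, the claim follows from $\alpha\ge1$. Otherwise, attainability gives $0.9\le\alpha\eta+1/2$, so $\alpha\eta\ge0.4$.

For part 2, note that $\Lambda=O(n\ln n)$. If $q\ge(4/\epsilon)^2$, choose $r$ so that $(4/\epsilon)^{r+1}=q$. Otherwise, choose $r=1$ and use the one-call predictor. In both cases $r=\Omega(\ln(2q))$.

If $\alpha\le n$, Theorem 5.1 uses at most $n^{O(1)}q\,e^{\Lambda/(\alpha r)}$ calls. For large $C'$, the two assumptions give $n^{O(1)}q\le\sqrt Q$ and $e^{\Lambda/(\alpha r)}\le\sqrt Q$. If $\alpha>n$, apply Theorem 5.1 with factor $n$, which uses $n^{O(1)}q\le Q$ calls.

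The final lower bound follows from part 1 and $q\le Q$. The final upper bound follows from Theorem 5.1 with $\alpha=1$ and $r=\sqrt\Lambda$. $\square$

## E PROOF OF THEOREM 8.1

*Proof.* Let $k=n/2$, and use the inputs $\mathbf x^\xi$ of Appendix B. For $u\in\{0,1\}^k$, let $h_u$ give score $1$ to label $u_i$ at position $i\le k$. All other scores are zero.

There is a map $\psi:\{0,1\}^k\to\{0,1\}^k$ whose graph $F_0\subseteq\{0,1\}^n$ meets every halfspace that contains at least $n^22^k$ points of the cube. Indeed, the graph of a uniformly random map misses a given such halfspace with probability at most $e^{-n^2}$. Halfspaces cut out at most $2^{n^2}$ subsets of the cube (Muroga, 1971), so a union bound applies.

Let $M=200(m+1)$. Draw $u\in\{0,1\}^k$ and $f(1),\dots,f(M)\in\{0,1\}^n$ uniformly and independently. Obtain $v_\xi$ from the second half of $f(\xi)$ by flipping each bit independently with probability $1/4$. Let $\mathcal D$ be uniform on the examples $(\mathbf x^\xi,f(\xi))$.

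At $\mathbf x^\xi$ with $\xi\in[M]$, the feasible set is $F_0$ with $(u,\psi(u))$ replaced by $(u,v_\xi)$. On other inputs it is $F_0$. The verified version of $h_u$ outputs $(u,v_\xi)$, so its Hamming loss has mean $3/8$ over the random instance.

Compare this with the run in which the feasible set is always $F_0$. That run is independent of $u$ and of the flips. Its Hamming loss has mean at least $\frac12(1-m/M)$, since the true tuple is uniform at an identifier outside the training sample.

Perturb each table to remove ties, as in Appendix B. A call can have different answers in the two runs in only two ways.

- The answer from $F_0$ has first half $u$. This has probability $2^{-k}$.
- The tuple $(u,v_\xi)$ outscores all of $F_0$. Fewer than $n^22^k$ tuples do so, and $(u,v_\xi)$ equals any one of them with conditional probability at most $2^{-k}(3/4)^k$.

The runs therefore differ with probability at most $2Qn^2(3/4)^k\le1/200$. The learner's Hamming loss has mean at least $0.49$, so its excess loss has mean at least $0.49-3/8>0.1$. Some instance attains at least this mean. $\square$
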